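# Learning and certifying tail models for heavy-tailed data

Claude

*Autonomous unpublished manuscript*

## Summary

We consider $K$ samples of size $n$ from populations that obey a power-law tail bound with index $\gamma\in(1/2,1)$, so that variances may be infinite. Let $\kappa_n=n^{(2\gamma-1)/(2-2\gamma)}$. We show that one estimator of the means can attain the efficiency bound of every smooth finite-dimensional tail model, without being told the model, its dimension or its threshold, if and only if $K/\kappa_n\to\infty$. Confidence intervals that have the efficient length in every such model, and keep their average coverage when no model holds, exist if and only if $K/\kappa_n^2\to\infty$. We also find the exact minimax length of valid confidence sets around arbitrary root-$n$ pilot estimates. It solves a moment problem whose order rises by two each time $K$ passes an even power of $\kappa_n$.

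## 1. Introduction

We are given independent observations $X_{ki}\sim F_k$ $(k=1,\ldots,K;\ i=1,\ldots,n)$ and wish to draw inferences about the means $\mu_k$ of the $F_k$. A typical case is an archive of online experiments, in which $X_{ki}\ge0$ is the spending of a customer assigned to treatment $k$. We assume that each $F_k$ belongs to the class $\mathcal F$ of laws on $[0,\infty)$ satisfying

$$1-F(x)\le x^{-1/\gamma}\qquad(x>0),\tag{1}$$

where $1/2<\gamma<1$. Under (1) alone, one sample determines its mean only to within $n^{\gamma-1}$, because that much of the mean can come from values too rare to be seen. Any better estimate must extrapolate.

Fithian & Wager (2015) extrapolate by treating the tail of a population as an exponential tilt of a background tail, which they observe through $N\gg n^{1/(2-2\gamma)}$ further points. They take the sufficient statistic from extreme value theory, and suggest that the threshold be learned from earlier experiments. Their guarantees depend on assumptions about the unobserved part of the tail. This raises two questions. Can the whole model be learned from the archive? And can the archive establish that the extrapolation is correct, so that the model need not be assumed?

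We answer both questions in terms of

$$\kappa_n=n^{(2\gamma-1)/(2-2\gamma)}.$$

The model can be learned at no first-order cost exactly when $K\gg\kappa_n$. This is the condition $nK\gg n^{1/(2-2\gamma)}$. Thus the amount of background data that Fithian and Wager use to estimate the carrier measure also suffices to dispense with the sufficient statistic, the threshold and the exponential form, provided that it is divided into experiments. Intervals of efficient length that are valid under (1) alone exist exactly when $K\gg\kappa_n^2$. When the tails vary in ways that no model predicts, further transitions occur at higher even powers of $\kappa_n$.

The powers have a simple explanation. An error of order $n^{-1/2}$ can be hidden in a tail region that each sample visits with probability about $1/\kappa_n$. To learn what the populations share in that region, we need some of the samples to visit it. To find out whether they differ there, we need some to visit it twice. To learn the $r$th moment of their differences, we need $r$ visits from the same sample.

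The closest earlier work is that of Fithian & Ting (2017), who estimate the score of an unknown family from many experiments with small effects and obtain efficient tests of equality. Zhang & Chen (2021) estimate the basis function of a density ratio model from a fixed number of samples. Both papers prove consistency of the learned model, which does not yield root-$n$ inference for a mean with infinite variance. Zhang & Chen (2023) obtain parametric efficiency with a known basis function, while Peng (2001) and Taddy et al. (2016) rely on Pareto-type tails.

Regression of held-out observations on training summaries is used by Coey & Cunningham (2019) and by Ignatiadis et al. (2023), who prove regret bounds under finite variance and efficiency in location families. Tripuraneni et al. (2021) and Parikh et al. (2026) use such splits to compare estimators across heavy-tailed experiments. We adopt this device, and we follow Li (1989) and Robins & van der Vaart (2006) in building confidence sets from an estimate of squared error. Our coverage criterion is that of Cai et al. (2014) and Armstrong et al. (2022); the latter calibrate intervals for normal means through a moment problem. To our knowledge, the thresholds above, the procedures that attain them, and the exact dependence of the minimax length on $K$ are new.

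## 2. Semiparametric tail learning

### 2.1. Regular tail models

We first describe the models with which our procedures will compete. Write $\mu(F)$ for the mean of $F$.

**Definition 1.** A *regular tail model* $\mathcal M$ consists of all laws in $\mathcal F$ of the form

$$F=(1-p)H+pG_\theta\qquad(p_0\le p\le1,\ \theta\in\Theta),$$

where $H$ is an arbitrary law on $[0,t_0]$. Here $t_0\ge0$, $0<p_0\le1$, and $\Theta$ is a compact subset of an open set $U\subset\mathbb R^d$, with $d\ge0$. Each $G_\theta$ has a positive density $f_\theta$ with respect to a law $G_*$ on $(t_0,\infty)$ satisfying $1-G_*(x)=O(x^{-1/\gamma})$, and:

(i) the map $\theta\mapsto f_\theta$ from $U$ to $L^\infty(G_*)$ is one-to-one and infinitely differentiable;

(ii) the map $\theta\mapsto f_\theta^{1/2}$ from $U$ to $L^2(G_*)$ is continuously differentiable, with nonsingular Fisher information $\mathcal I_\theta$.

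No smoothness in $x$ and no regular variation are required. If $\mathcal M$ were known, the information bound (Bickel et al., 1993) for estimating $\mu(F)$ would be

$$\sigma^2(F)=(1-p)\operatorname{var}_H(X)+p\,\dot\mu_\theta^{\top}\mathcal I_\theta^{-1}\dot\mu_\theta+p(1-p)\{\mu(G_\theta)-\mu(H)\}^2,\tag{2}$$

where $\dot\mu_\theta=\nabla_\theta\,\mu(G_\theta)$. Our benchmark is $\bar\sigma^2=K^{-1}\sum_k\sigma^2(F_k)$.

We equip $\mathbb R^K$ with the inner product $\langle a,b\rangle=K^{-1}\sum_ka_kb_k$ and its norm, and put $\mu=(\mu_1,\ldots,\mu_K)$. Limits are taken as $n\to\infty$, with $K$ and the $F_k$ allowed to depend on $n$. Fix $\alpha\in(0,1)$, and let $z$ be the upper $\alpha/2$ standard normal quantile. Confidence sets $I_1,\ldots,I_K$, possibly randomized, are *honest* if

$$\liminf_{n\to\infty}\ \inf_{F_1,\ldots,F_K\in\mathcal F}\ \frac1K\sum_{k}\operatorname{pr}(\mu_k\in I_k)\ge1-\alpha .$$

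The infimum includes populations that bear no relation to one another. We write $\bar L=K^{-1}\sum_k|I_k|$ for the average Lebesgue measure of the sets.

### 2.2. Constructing a dictionary

Our procedures do not estimate the family $G_\theta$. They learn a rule that turns a few Winsorized means into the full mean.

Enumerate the positive rationals as $q_1,q_2,\ldots$, and put $s_i(F)=\int\min(x/q_i,1)\,dF$. For each $J\ge1$, list the functionals

$$\cos\Big\{\sum_{i\le J}u_is_i(F)\Big\},\qquad\sin\Big\{\sum_{i\le J}u_is_i(F)\Big\}\qquad(u\in\mathbb Z^J)$$

in order of increasing $|u|_1$. Give the $i$th member of the $J$th list the index $2^{J-1}(2i-1)$. This produces a single sequence $\phi_1,\phi_2,\ldots$, of which we use the first $D=\lceil n^{(2\gamma-1)/10}\rceil$.

For a functional $g$, let $\dot g_F(x)$ be the derivative of $g\{(1-\lambda)F+\lambda\delta_x\}$ at $\lambda=0$, and let $V(g,F)=\int\dot g_F^2\,dF$.

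### 2.3. Estimating the means

Hold out $m$ observations from each sample, and let $\hat F_k$ be the empirical law of the other $n-m$. Let $Y(t)\in\mathbb R^K$ contain the held-out averages of $\min(X_{ki},t)$. Let $W_j$ be the span of the vectors $\{\phi_i(\hat F_k)\}_{k\le K}$ for $i\le j$, and let $\Pi_j$ be the orthogonal projection onto $W_j$, with $\Pi_0=0$. Our estimator is

$$\hat\mu=\sum_{j=1}^D(\Pi_j-\Pi_{j-1})\,Y(t_j),\qquad t_j=(mK)^\gamma j^{-2\gamma/(2\gamma-1)}.\tag{3}$$

This is a least squares fit across experiments in which each coefficient has its own Winsorization level. The levels fall quickly enough for the variances to be summable, so the growth of the dictionary costs only a constant factor. The lower levels add little bias, because in a regular tail model the discarded part of the mean is nearly orthogonal to the later directions.

### 2.4. Certifying an extrapolation

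Suppose that $K/\kappa_n^2\to\infty$. We can then choose $m$ with $n/\log n\le m=o(n)$ such that $\rho=(mK^{1/2})^{\gamma-1}$ is $o(n^{-1/2})$. Put

$$t=(mK^{1/2})^\gamma,\qquad\eta=(n^{1/2}\rho)^{1/2}+1/\log n,\qquad\mathcal G=\Big\{\sum_{j\le D}c_j\phi_j:\ \sum_{j\le D}j^2|c_j|\le\log n\Big\}.$$

Split sample $k$ into folds of sizes $m$, $m$ and $n'=n-2m$, with empirical laws $\hat F_{k1},\hat F_{k2},\hat F_{k3}$. For $i=1,2$, let $R_i(g)$ be the vector of residuals $g(\hat F_{ki})-\int\min(x,t)\,d\hat F_{ki}$. A biased rule has residuals that agree across the two folds, so we *accept* $g\in\mathcal G$ if

$$\langle R_1(g),R_2(g)\rangle\le\eta^2/n .$$

Let $\hat g$ minimize $\sum_kV(g,\hat F_{k1})$ among the accepted rules, and report

$$I_k=\hat g(\hat F_{k3})\pm(n')^{-1/2}\big\{zV(\hat g,\hat F_{k1})^{1/2}+(z+3)\eta^{1/2}\big\}.\tag{4}$$

If no rule is accepted, report $\int\min(x,n^\gamma)\,d\hat F_{k3}\pm Cn^{\gamma-1}$, with $C$ large enough for Chebyshev's inequality to give coverage $1-\alpha$ throughout $\mathcal F$.

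### 2.5. Scope of the methods

Both procedures take the bound (1) as known. The true tails may be lighter, but some bound is indispensable for honest inference (Bahadur & Savage, 1956). Our guarantees are averages over $k$. If the $F_k$ are random and exchangeable, the risk and coverage guarantees apply by symmetry to any one experiment, with the others acting as its background. We chose the dictionary and the tuning constants to make the theory general, and we make no claim about their performance at moderate sample sizes.

## 3. Asymptotic theory for estimation and inference

We begin with the two upper bounds. All proofs are in the Appendix.

**Theorem 1.** *Let $n^{1/2}\le m\le n/2$. For every regular tail model $\mathcal M$, the estimator (3) satisfies*

$$E\|\hat\mu-\mu\|^2\le\frac{\bar\sigma^2+o(1)}{n-m}+C_{\mathcal M}\,(mK)^{2\gamma-2},$$

*uniformly over $K\ge1$ and $F_1,\ldots,F_K\in\mathcal M$.*

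The last term has the order of the risk for estimating one mean from all the held-out data. Ignorance of the model does not add even a logarithmic factor to it.

**Theorem 2.** *Suppose that $K/\kappa_n^2\to\infty$. The intervals of §2.4 are honest, and indeed*

$$\sup_{F_1,\ldots,F_K\in\mathcal F}\ \frac1K\sum_k\{1-\alpha-\operatorname{pr}(\mu_k\in I_k)\}_+\to0.\tag{5}$$

*If the $F_k$ lie in a regular tail model, then*

$$\frac nK\sum_k|I_k|^2\le4z^2\bar\sigma^2+o_p(1).\tag{6}$$

By (5), all but a vanishing fraction of the intervals are individually valid in the limit, whatever the populations. By (6), their mean squared length is at most that of the Wald intervals of a statistician who knows the model. Our next result shows that neither theorem could manage with fewer experiments.

**Theorem 3.** (a) *For every estimator $\tilde\mu$ and every infinite set of sample sizes, there is a fixed $F\in\mathcal F$ supported on $[1,\infty)$ such that, when $F_1=\cdots=F_K=F$,*

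$$\limsup\ \operatorname{pr}\{\|\tilde\mu-\mu\|\ge(nK)^{\gamma-1}/16\}\ge3/8$$

*along that set.*

(b) *Let $c_0>0$, and let the $F_k$ be any laws with $c_0x^{-1/\gamma}\le1-F_k(x)\le x^{-1/\gamma}/2$ for $x\ge1$. There is $c>0$, depending only on $c_0$, $\gamma$ and $\alpha$, such that all honest confidence sets satisfy*

$$\liminf\ \operatorname{pr}\{\bar L\ge c\,(nK^{1/2})^{\gamma-1}\}\ge(1-\alpha)/2 .$$

Part (a) is a fixed-distribution version of the usual lower bound for a heavy-tailed mean (Devroye et al., 2016). Part (b) holds at every configuration with tails of the stated order, even for sets designed with that configuration in mind.

**Corollary 1.** *An estimator $\tilde\mu$ with $nE\|\tilde\mu-\mu\|^2\le\bar\sigma^2+o(1)$ in every regular tail model exists if and only if $K/\kappa_n\to\infty$. Honest intervals satisfying (6) in every regular tail model exist if and only if $K/\kappa_n^2\to\infty$.*

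In the range $\kappa_n\ll K\ll\kappa_n^2$, therefore, the means in a regular tail model can be estimated efficiently, while under the tail condition of Theorem 3(b) no honest sets have average length $O_p(n^{-1/2})$.

We now leave exact models aside. Any list of extrapolation methods, such as one method run at several thresholds, can be combined and then certified.

**Proposition 1.** *Let $n\ge6$, and let $\hat\mu^{(1)},\ldots,\hat\mu^{(J)}$ be any estimators of $\mu$ computed from the first $\lfloor n/3\rfloor$ observations of every sample. There are an estimator $\tilde\mu$ and intervals $\tilde\mu_k\pm\hat h$ such that, for all $F_1,\ldots,F_K\in\mathcal F$, the average coverage is at least $1-\alpha$ and*

$$E\|\tilde\mu-\mu\|^2\le\min_jE\|\hat\mu^{(j)}-\mu\|^2+C\Big(\frac J{nK}\Big)^{2-2\gamma},\qquad E(\hat h^2)\le C\big\{E\|\tilde\mu-\mu\|^2+(nK^{1/2})^{2\gamma-2}\big\}.$$

*The constant $C$ depends only on $\gamma$ and $\alpha$.*

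The first remainder has the form found by Cherapanamjeri et al. (2020) for vector means without a variance. The intervals lose a constant factor in length, and our last theorem determines how much of that loss is unavoidable.

Let $a_1,\ldots,a_K$ be pilot estimates from independent data, which we treat as fixed. Let $\epsilon=\epsilon_n>0$ be a given scale, and put $\kappa(\epsilon)=\epsilon^{-1/(1-\gamma)}/n$, so that $\kappa(n^{-1/2})=\kappa_n$. Let $\nu$ be a law with a Lebesgue density and finite moments of all orders. We say that the errors *have limit law* $\nu$ if the empirical law of the $(\mu_k-a_k)/\epsilon$ converges to $\nu$ weakly and in all moments. Define

$$\ell_r(\nu)=\inf\Big\{\int P(x)_+\,dx:\ P\text{ a polynomial of degree at most }r,\ \ P\le1\text{ on }\mathbb R,\ \int P\,d\nu\ge1-\alpha\Big\}.$$

**Theorem 4.** *Let $r\ge2$ be even, and suppose that $K/\kappa(\epsilon)^r\to\infty$ and $K/\kappa(\epsilon)^{r+2}\to0$.*

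(a) *There are honest confidence sets, constructed without knowledge of $\nu$, such that $\bar L\le\epsilon\{\ell_r(\nu)+o_p(1)\}$ whenever the errors have limit law $\nu$.*

(b) *For every $\nu$ and every $\ell<\ell_r(\nu)$, no honest confidence sets satisfy $\operatorname{pr}(\bar L\le\epsilon\ell)\to1$ along all sequences whose errors have limit law $\nu$. This holds even if every $a_k$ equals one.*

The minimax length is thus a step function of $\log K/\log\kappa(\epsilon)$. Between consecutive even integers, additional experiments have no first-order value.

## 4. Examples

### 4.1. Exponential tilts and Pareto tails

Let $f_\theta=\exp\{\theta^\top T-\psi(\theta)\}$, where $T$ is bounded and measurable with nonsingular covariance under $G_*$. This is a regular tail model. For scalar $T$, the middle term of (2) is $p\operatorname{cov}^2(T,X\mid X>t_0)/\operatorname{var}(T\mid X>t_0)$, and (2) becomes the variance in Theorem 1 of Fithian & Wager (2015). Our Theorems 1 and 2 attain it with $T$, $t_0$ and $G_*$ all unknown.

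The populations need not share a tail index. Generalized Pareto tails whose scales and indices range over a compact subset of $(0,\infty)\times(0,\gamma)$ also form a regular tail model, with $G_*$ generalized Pareto of index $\gamma$.

For orders of magnitude, take $n=200{,}000$. The two thresholds $\kappa_n$ and $\kappa_n^2$ are about $21$ and $450$ when $\gamma=0.6$, and about $450$ and $200{,}000$ when $\gamma=2/3$.

### 4.2. Second-order regular variation

Suppose that $|1-F_k(x)-c_kx^{-1/\gamma}|\le Ax^{-1/\gamma-\beta}$ for $x\ge1$, with $c_k$, $A$ and $\beta>0$ unknown. In Proposition 1, take as candidates the sample averages of

$$\min(X,t)+\frac{\gamma t}{1-\gamma}\,1_{\{X>t\}}\qquad(t=1,2,4,\ldots;\ t\le n).$$

These have bias $O(t^{1-1/\gamma-\beta})$ and variance $O(t^{2-1/\gamma}/n)$. The best of them has mean squared error $O(\epsilon_\beta^2)$, where $\epsilon_\beta=n^{(\gamma-1-\gamma\beta)/(1+2\gamma\beta)}$ is the rate that Fithian and Wager obtain at their oracle threshold.

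If $K\ge\log^2n$, the resulting intervals are honest over all of $\mathcal F$ and have expected length $O\{\epsilon_\beta+(nK^{1/2})^{\gamma-1}\}$, simultaneously for all $\beta$. By Theorem 3(b), honest intervals of expected length $O(\epsilon_\beta)$ under this condition exist if and only if $K$ is at least of order

$$\kappa(\epsilon_\beta)^2=n^{2\gamma\beta(2\gamma-1)/\{(1-\gamma)(1+2\gamma\beta)\}}.$$

### 4.3. Gaussian errors

Let $\nu$ be standard normal and $\alpha=0.05$. If $\nu$ could be trusted, intervals of length $2z\epsilon\approx3.92\epsilon$ would suffice. Optimizing over quadratics gives $P(x)=1-\alpha x^2$ and $\ell_2(\nu)=4/(3\alpha^{1/2})\approx5.96$. The choice $P(x)=1-\alpha x^4/3$ shows that $\ell_4(\nu)<4.46$.

For every $r$ the feasible polynomials form a compact set, so the infimum is attained, by Fatou's lemma. Since $P_+$ is continuous, it is not the indicator of an interval, and the Neyman–Pearson lemma gives $\ell_r(\nu)>2z$. No number of experiments that is polynomial in $\kappa(\epsilon)$ removes the loss entirely. This is consistent with Theorem 2, because in a regular tail model the far tail is determined by the well-observed part of each population.

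## Appendix A. Proofs

### A.1. Notation and preliminary results

Constants $C$ depend only on $\gamma$, $\alpha$ and $r$, and on $\mathcal M$ where a model is assumed. Put $\tau_t(F)=\int(x-t)_+\,dF$. Integrating (1) gives, for $F\in\mathcal F$ and $t>0$,

$$\tau_t(F)\le Ct^{1-1/\gamma},\qquad\int\min(x,t)^2\,dF\le Ct^{2-1/\gamma}.\tag{A1}$$

A dictionary element with frequency $u\in\mathbb Z^J$ has an index $j$ satisfying $|u|_1\le j\le2^{J+1}(2|u|_1+1)^J$. The first inequality lets us write $\phi_j(F)=\chi_j(\int h_j\,dF)$, where $\chi_j$ is a sine or cosine and $|h_j|\le j$. Suppose that $g=\sum c_j\phi_j$ with $\sum j^2|c_j|\le B$, and that $\hat F$ is the empirical law of $m$ draws from $F$. Then

$$g(\hat F)-g(F)=\int\dot g_F\,d\hat F+R,\qquad\int\dot g_F\,dF=0,\qquad|\dot g_F|\le2B,\qquad E(R^2)\le CB^2/m^2.\tag{A2}$$

Indeed, Taylor's theorem gives $|R|\le\sum|c_j|\{\int h_j\,d(\hat F-F)\}^2$, and the fourth moment of $\int h_j\,d(\hat F-F)$ is at most $Cj^4/m^2$.

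Call $g$ *smooth* if $g(F)=\tilde g\{s_1(F),\ldots,s_J(F)\}$ for some $J$ and some $\tilde g\in C^\infty(\mathbb R^J)$. Multiply $\tilde g$ by a smooth cutoff that equals one near $[0,1]^J$ and is supported in $(-\pi,\pi)^J$, and expand the product in a Fourier series. By the second inequality on $j$, we obtain $g=\sum c_j\phi_j$ with

$$|c_j|\le C_Aj^{-A}\qquad\text{for every }A>0.\tag{A3}$$

For given $A$ and $J$, the constant $C_A$ is a fixed multiple of a bound on finitely many derivatives of $\tilde g$ over $[-\pi,\pi]^J$.

**Lemma 1.** *Let $\mathcal M$ be a regular tail model.*

(a) *For each $t\ge t_0+1$ there is a smooth $g_t$ that equals $\tau_t$ on $\mathcal M$ and has coefficients $|c_j|\le C_At^{1-1/\gamma}j^{-A}$ for every $A$, with $C_A$ independent of $t$.*

(b) *For each $\delta>0$ there is a smooth $g$ such that $g(F)=\mu(F)$ and $V(g,F)^{1/2}\le\sigma(F)+\delta$ for all $F\in\mathcal M$.*

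*Proof.* Put $\xi=(p,\theta)\in(0,\infty)\times U$, $\Gamma_\xi=pG_\theta$ and $\Xi=[p_0,1]\times\Theta$. Let $\mathcal S$ be the span of the functions $\min(x,q')-\min(x,q)$, for rational $q'>q>t_0$. Its members vanish on $[0,t_0]$, so $\int u\,dF=\int u\,d\Gamma_\xi$ for $u\in\mathcal S$ and $F\in\mathcal M$. Every indicator of a half-line $(x,\infty)$ with $x\ge t_0$ is a bounded pointwise limit of members of $\mathcal S$. Hence $\mathcal S$ separates finite signed measures on $(t_0,\infty)$ and is dense in each $L^2(\Gamma_\xi)$.

The map $\xi\mapsto\Gamma_\xi$ is one-to-one. Its partial derivatives are linearly independent, since $G_\theta$ has mass one, its $\theta$-derivatives have mass zero, and $\mathcal I_\theta$ is nonsingular. So each point of $\Xi$ has a neighbourhood on which $\xi\mapsto\int S\,d\Gamma_\xi$ is an injective immersion, for some finite vector $S$ of members of $\mathcal S$. Also, each pair of distinct points has a neighbourhood in $\Xi^2$ whose pairs are all separated by one member of $\mathcal S$.

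By compactness of $\Xi^2$, a single finite vector $S$ makes the map injective on $\Xi$ and immersive at each of its points. It therefore embeds a neighbourhood of $\Xi$. The tubular neighbourhood theorem gives a smooth map $\vartheta$ into $(0,\infty)\times U$, defined on an open set containing the image of $\Xi$, with $\vartheta(\int S\,d\Gamma_\xi)=\xi$ on $\Xi$. Write $\hat\xi=\vartheta(\int S\,dF)$. We extend functionals involving $\hat\xi$ to all $F$ by multiplying them by a fixed smooth cutoff in $\int S\,dF$, compactly supported in that open set and equal to one near the image of $\Xi$.

For (a), take $g_t(F)=\tau_t(\Gamma_{\hat\xi})$. By condition (i), each derivative of $\xi\mapsto\tau_t(\Gamma_\xi)$ is bounded on compact sets by a constant times $\tau_t(G_*)\le Ct^{1-1/\gamma}$. Now apply (A3).

For (b), fix a rational $q>t_0$ and put

$$v_\xi(x)=1_{\{x>t_0\}}\big\{\mu(G_\theta)+\dot\mu_\theta^\top\mathcal I_\theta^{-1}\nabla_\theta f_\theta(x)/f_\theta(x)-\min(x,q)\big\}.$$

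Since the score has mean zero and covariance $\mathcal I_\theta$,

$$\operatorname{var}_F\{\min(X,q)+v_\xi(X)\}=\sigma^2(F),\qquad\int v_\xi\,d(\nabla_\xi\Gamma_\xi)=\nabla_\xi\,\tau_q(\Gamma_\xi).\tag{A4}$$

For fixed $u\in\mathcal S$, the norm of $u-v_\xi$ in $L^2(\Gamma_\xi)$ is continuous in $\xi$, by condition (ii). Given $\delta'>0$, density, compactness and a smooth partition of unity therefore provide a finite sum $u_\xi=\sum_i\pi_i(\xi)u_i$, with $u_i\in\mathcal S$, such that $\|u_\xi-v_\xi\|_{L^2(\Gamma_\xi)}\le\delta'$ on $\Xi$. Define the smooth functional

$$g(F)=\int\min(x,q)\,dF+\tau_q(\Gamma_{\hat\xi})+\int u_{\hat\xi}\,d(F-\Gamma_{\hat\xi}).$$

For $F\in\mathcal M$ we have $\hat\xi=\xi$ and $\int u_i\,d(F-\Gamma_\xi)=0$ for each $i$. Thus $g(F)=\mu(F)$. By (A4), up to an additive constant,

$$\dot g_F(x)=\min(x,q)+u_\xi(x)+\Big\{\int(v_\xi-u_\xi)\,d(\nabla_\xi\Gamma_\xi)\Big\}^{\!\top}\vartheta'S(x),$$

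where $\vartheta'$ is the Jacobian of $\vartheta$ at $\int S\,dF$. The vector in braces is $O(\delta')$ uniformly on $\Xi$, by the Cauchy–Schwarz inequality. The function $\vartheta'S$ is bounded and does not depend on $\delta'$. Hence $V(g,F)^{1/2}\le\sigma(F)+C\delta'$. ∎

The second lemma concerns the moments $M_j=K^{-1}\sum_k(\mu_k-a_k)^j$ for fixed $a_k$. Let $r\ge2$ be even and $n\ge r$. Take $r$ disjoint folds of size $\lfloor n/r\rfloor$ from each sample, and let $Y_{ki}$ be the average of $\min\{X,(nK^{1/r})^\gamma\}$ over fold $i$ of sample $k$. Put

$$\hat M_j=\frac1K\sum_k\prod_{i\le j}(Y_{ki}-a_k),\qquad\rho_r=(nK^{1/r})^{\gamma-1}.$$

**Lemma 2.** *For all $F_1,\ldots,F_K\in\mathcal F$ and $1\le j\le r$, we have $E|\hat M_j-M_j|\le C\rho_r(\rho_r+M_r^{1/r})^{j-1}$.*

*Proof.* Put $A=\rho_r+M_r^{1/r}$ and $y_k=E(Y_{k1})-a_k$. By (A1), $|y_k-(\mu_k-a_k)|\le C\rho_r$ and $\operatorname{var}(Y_{ki})\le v=C\rho_r^2K^{1/r}$. Hence $K^{-1}\sum|y_k|^i\le CA^i$ for $i\le r$, and $\max_k|y_k|\le CK^{1/r}A$.

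We have $E(\hat M_j)=K^{-1}\sum y_k^j$, which is within $C\rho_rA^{j-1}$ of $M_j$ by the mean value theorem. Next, $K^{-1}\sum y_k^{2j-2}\le CK^{(j-1)/r}A^{2j-2}$. By independence,

$$\operatorname{var}(\hat M_j)\le\frac1{K^2}\sum_k\{(y_k^2+v)^j-y_k^{2j}\}\le\frac C{K^2}\sum_k(v^j+vy_k^{2j-2})\le CK^{j/r-1}\rho_r^2A^{2j-2}.$$

Since $j\le r$, the lemma follows. ∎

### A.2. Proof of Theorem 1

Let $e_j$ be a unit vector spanning the range of $\Pi_j-\Pi_{j-1}$, or zero if that range is trivial. Let $\tau(t)$ be the vector with entries $\tau_t(F_k)$, so that $E\{Y(t)\}=\mu-\tau(t)$. By orthogonality,

$$\|\hat\mu-\mu\|^2=\operatorname{dist}^2(\mu,W_D)+\sum_{j\le D}\langle e_j,Y(t_j)-\mu\rangle^2.$$

The coordinates of $Y(t_j)$ are independent of one another and of $e_j$, and $e_j$ is orthogonal to $W_{j-1}$. Using (A1), we obtain

$$E\|\hat\mu-\mu\|^2\le E\operatorname{dist}^2(\mu,W_D)+C\sum_{j\le D}\frac{t_j^{2-1/\gamma}}{mK}+\sum_{j\le D}E\operatorname{dist}^2\{\tau(t_j),W_{j-1}\}.\tag{A5}$$

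For the first term, take $g$ from Lemma 1(b) and compare $\mu$ with the element $\{\sum_{j\le D}c_j\phi_j(\hat F_k)\}_k$ of $W_D$. The terms omitted from $g$ total $O(1/n)$, by (A3). Thus (A2) gives

$$\{E\operatorname{dist}^2(\mu,W_D)\}^{1/2}\le(\bar\sigma+\delta)(n-m)^{-1/2}+O(1/n).$$

Since $\delta$ is arbitrary and $\sigma$ is bounded on $\mathcal M$, the first term is at most $\{\bar\sigma^2+o(1)\}/(n-m)$.

The second term of (A5) equals $C(mK)^{2\gamma-2}\sum_{j\le D}j^{-2}$.

For the third, note that $t_D\ge C^{-1}n^{\gamma/2-\gamma/5}\to\infty$, so Lemma 1(a) applies at every $t_j$ for large $n$. Compare $\tau(t_j)$ with the vector obtained by evaluating the first $j-1$ terms of $g_{t_j}$ at the $\hat F_k$. By (A2), for every $A$,

$$E\operatorname{dist}^2\{\tau(t_j),W_{j-1}\}\le C_A\,t_j^{2-2/\gamma}(n^{-1}+j^{-A})=C_A(mK)^{2\gamma-2}j^{a}(n^{-1}+j^{-A}),$$

where $a=4(1-\gamma)/(2\gamma-1)$. Take $A=a+2$. Since $D^{a+1}\le Cn^{(3-2\gamma)/10}\le Cn$, the sum over $j\le D$ is at most $C(mK)^{2\gamma-2}$. ∎

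### A.3. Proof of Theorem 2

Until the last step, all bounds are uniform over $F_1,\ldots,F_K\in\mathcal F$. We have $\eta\to0$ and $\rho\le\eta^2n^{-1/2}$. For large $n$ we also have $K^{1/2}\ge\kappa_n\ge n^{2\gamma-1}\ge D+1$.

We first analyse the acceptance rule. Let $b(g)=E\{R_1(g)\}$. As $g$ ranges over $\mathcal G$, the vectors $b(g)$ lie in a nonrandom subspace of dimension at most $D+1$; let $\Pi$ be the projection onto it. Write

$$R_i(g)=b(g)+\sum_{j=0}^Dc_jN_{ij},\qquad c_0=-1,$$

where $N_{i0}$ contains the centred Winsorized means of fold $i$, and $N_{ij}$ contains the centred values of $\phi_j(\hat F_{ki})$. The coordinates of $N_{ij}$ are independent, with standard deviations at most $\lambda_j$, where $\lambda_0=C\rho K^{1/4}$ by (A1) and $\lambda_j=jm^{-1/2}$ for $j\ge1$. Therefore

$$E\|\Pi N_{ij}\|^2\le\lambda_j^2(D+1)/K\le\lambda_j^2K^{-1/2},\qquad E\langle N_{1j},N_{2l}\rangle^2\le\lambda_j^2\lambda_l^2/K.$$

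On $\mathcal G$ we have $|c_j|\le w_j$, where $w_0=1$ and $w_j=j^{-2}\log n$. So, simultaneously for all $g\in\mathcal G$,

$$\big|\langle R_1(g),R_2(g)\rangle-\|b(g)\|^2\big|\le\|b(g)\|Z_1+Z_2,\tag{A6}$$

where $Z_1=\sum_{i,j}w_j\|\Pi N_{ij}\|$ and $Z_2=\sum_{j,l}w_jw_l|\langle N_{1j},N_{2l}\rangle|$. These satisfy $E(Z_1)\le2\rho'$ and $E(Z_2)\le\rho'^2$, with

$$\rho'=K^{-1/4}\sum_jw_j\lambda_j\le C\rho+CK^{-1/4}n^{-1/2}\log^3n=o(\eta n^{-1/2}).$$

Hence the event $\mathcal E=\{Z_1\le\eta n^{-1/2}/4,\ Z_2\le\eta^2/(4n)\}$ has probability tending to one. On $\mathcal E$, inequality (A6) shows that every accepted $g$ has $\|b(g)\|\le(5/4)\eta n^{-1/2}$, and that every $g$ with $\|b(g)\|\le\eta n^{-1/2}/2$ is accepted.

By (A1) and (A2), each coordinate of $b(g)$ differs from $g(F_k)-\mu_k$ by at most $C(\rho+m^{-1}\log n)=o(\eta n^{-1/2})$. Thus, on $\mathcal E$ and for large $n$,

$$\frac1K\sum_k\{g(F_k)-\mu_k\}^2\le4\eta^2/n\qquad\text{for every accepted }g.\tag{A7}$$

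Next we consider the variance estimates. We have

$$V(g,F)=\sum_{j,l=1}^Dc_jc_l\,\chi_j'\Big(\int h_j\,dF\Big)\chi_l'\Big(\int h_l\,dF\Big)\operatorname{cov}_F(h_j,h_l).$$

Replacing $F_k$ by $\hat F_{k1}$ changes the coefficient of $c_jc_l$ by at most $Cjl(j+l)m^{-1/2}$ in mean absolute value. Put $\Delta_k=\sup_{g\in\mathcal G}|V(g,\hat F_{k1})^{1/2}-V(g,F_k)^{1/2}|$. Since $|x^{1/2}-y^{1/2}|^2\le|x-y|$, for large $n$,

$$E(\Delta_k^2)\le CDm^{-1/2}\log^3n\le n^{-1/4}.\tag{A8}$$

To establish coverage, condition on the first two folds. If no rule is accepted, each interval has conditional coverage at least $1-\alpha$, by (A1) and Chebyshev's inequality. Otherwise, call $k$ *bad* if $|\hat g(F_k)-\mu_k|>(\eta/n)^{1/2}$ or $\Delta_k>\eta^{1/2}$. By (A7) and (A8),

$$\frac1K\sum_k\operatorname{pr}(k\text{ is bad})\le\operatorname{pr}(\mathcal E^c)+4\eta+n^{-1/4}/\eta\to0.$$

Suppose that $k$ is not bad, and put $V=V(\hat g,F_k)$. By (A2), with conditional probability $1-o(1)$ the variable $(n')^{1/2}\{\hat g(\hat F_{k3})-\mu_k\}$ lies within $2\eta^{1/2}$ of

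$$Z=(n')^{1/2}\int\dot{\hat g}_{F_k}\,d\hat F_{k3}.$$

This is a normalized sum of independent centred variables that have variance $V$ and are bounded by $2\log n$. We claim that

$$\operatorname{pr}(|Z|>zV^{1/2}+\eta^{1/2})\le\alpha+o(1).$$

If $V\le\alpha\eta$, this is Chebyshev's inequality. If $V>\alpha\eta$, it follows from the Berry–Esseen theorem, whose error is at most $C(n\eta)^{-1/2}\log n$. Since $\Delta_k\le\eta^{1/2}$, the interval (4) has conditional coverage at least $1-\alpha-o(1)$. Therefore $\operatorname{pr}(\mu_k\in I_k)\ge1-\alpha-o(1)-\operatorname{pr}(k\text{ is bad})$, uniformly in $k$, which proves (5).

Finally, suppose that the $F_k$ lie in a regular tail model. Take $g$ from Lemma 1(b), and let $g^*$ consist of its first $D$ terms. By (A3), $g^*\in\mathcal G$ for large $n$, and both $g-g^*$ and its influence function are uniformly $O(1/n)$. Hence $\|b(g^*)\|=o(\eta n^{-1/2})$, and $g^*$ is accepted on $\mathcal E$. By the definition of $\hat g$ and (A8),

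$$\Big\{\frac1K\sum_kV(\hat g,\hat F_{k1})\Big\}^{1/2}\le\bar\sigma+\delta+o_p(1).$$

As $\delta$ is arbitrary and $n'/n\to1$, this proves (6). ∎

### A.4. Proof of Theorem 3

For (a), choose sample sizes from the given set whose totals $N_i=nK$ satisfy $N_1^\gamma\ge2$ and $N_{i+1}\ge2N_i$. For $\omega\in\{0,1\}^{\mathbb N}$, let $F_\omega$ put mass $\omega_i/(4N_i)$ at $N_i^\gamma$ for each $i$, and its remaining mass at $1$. Summing a geometric series shows that $F_\omega\in\mathcal F$.

Changing $\omega_i$ moves the mean by at least $N_i^{\gamma-1}/8$, and moves the law of $N_i$ observations by at most $1/4$ in total variation. So at the $i$th sample size, the probabilities of $\|\tilde\mu-\mu\|\ge N_i^{\gamma-1}/16$ under the two values of $\omega_i$ sum to at least $3/4$. Averaged over independent fair bits $\omega$, this probability is at least $3/8$ for every $i$. By the reverse Fatou lemma, its upper limit is at least $3/8$ for some $\omega$.

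For (b), fix $\delta\in(0,1)$, and put

$$t=(nK^{1/2}/\delta)^\gamma,\qquad p_k=1-F_k(t),\qquad u_k(x)=\frac{1_{\{x>t\}}-p_k}{1-p_k}.$$

Then $|u_k|\le1$, $\int u_k\,dF_k=0$, and $p_k'=\int u_k^2\,dF_k=p_k/(1-p_k)\le\delta/(nK^{1/2})$. For $|w|\le1$, the law $(1+wu_k)\,dF_k$ belongs to $\mathcal F$. Its mean is $\mu_k+wd_k$, where for large $n$

$$d_k\ge p_kt-p_k'\mu_k\ge d_*=c_0t^{1-1/\gamma}/2.$$

Perturb every $F_k$ in this way, using independent $w_k$ that are uniform on $[-1,1]$. Let $\mathbb Q_k$ be the resulting joint law of $w_k$ and all the data. Let $\mathbb P$ be the joint law of a uniform $w$ and independent unperturbed data. With $w'$ an independent copy of $w$,

$$\int\Big(\frac{d\mathbb Q_k}{d\mathbb P}\Big)^2d\mathbb P=E(1+w^2p_k')^n\prod_{l\ne k}E(1+ww'p_l')^n\le e^\delta\cosh^K(\delta K^{-1/2})\le e^{\delta+\delta^2/2}.$$

Choose $\delta$ so small that this bounds the total variation distance between $\mathbb Q_k$ and $\mathbb P$ by $(1-\alpha)/4$. Honesty under the perturbed laws then gives

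$$\tfrac34(1-\alpha)-o(1)\le\frac1K\sum_k\mathbb P(\mu_k+wd_k\in I_k)\le E_{\mathbb P}\min\{1,\bar L/(2d_*)\}.$$

The right-hand side is at most $\mathbb P\{\bar L\ge(1-\alpha)d_*/2\}+(1-\alpha)/4$. Since $d_*$ is a constant multiple of $(nK^{1/2})^{\gamma-1}$, the result follows. ∎

### A.5. Proof of Corollary 1

We use the identity $(n\kappa_n)^{\gamma-1}=n^{-1/2}$. If $K/\kappa_n\to\infty$, apply Theorem 1 with $m=o(n)$ chosen so that $m\ge n^{1/2}$ and $mK/(n\kappa_n)\to\infty$. If $K/\kappa_n^2\to\infty$, apply Theorem 2.

Conversely, any single $F\in\mathcal F$ on $(0,\infty)$ forms a regular tail model with $t_0=0$, $p_0=1$, $d=0$ and $\sigma(F)=0$. In such a model the stated properties require $\|\tilde\mu-\mu\|=o_p(n^{-1/2})$ and $\bar L=o_p(n^{-1/2})$ respectively. If $K/\kappa_n$ is bounded along a subsequence, the first contradicts Theorem 3(a). If $K/\kappa_n^2$ is bounded along a subsequence, the second contradicts Theorem 3(b) at the law $1-F(x)=\min(1,x^{-1/\gamma}/2)$. ∎

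### A.6. Proof of Proposition 1

Let $W$ be the span of the $\hat\mu^{(j)}$ and $\Pi$ the projection onto it. Let $Y(t)$ contain the Winsorized means of the second thirds of the samples, with $t=(nK/J)^\gamma$, and put $\tilde\mu=\Pi Y(t)$. By orthogonality and (A1),

$$E\|\tilde\mu-\mu\|^2\le E\operatorname{dist}^2(\mu,W)+CJt^{2-1/\gamma}/(nK)+Ct^{2-2/\gamma},$$

which gives the first bound.

Now condition on $\tilde\mu$, and apply Lemma 2 to the last thirds, with $r=2$ and $a_k=\tilde\mu_k$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$|\hat M_2-M_2|\le C\rho_2(\rho_2+M_2^{1/2})\le M_2/2+C'\rho_2^2.$$

On this event $M_2\le\bar M=2(\hat M_2)_++2C'\rho_2^2$, so at most a fraction $\alpha/2$ of the errors exceed $\hat h=(2\bar M/\alpha)^{1/2}$ in absolute value. The average coverage is therefore at least $1-\alpha$. Lemma 2 also gives $E(\bar M\mid\tilde\mu)\le C(M_2+\rho_2^2)$, which yields the second bound. ∎

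### A.7. Proof of Theorem 4

Write $\kappa=\kappa(\epsilon)$. The hypotheses imply that $\kappa\to\infty$, $K\to\infty$, $\epsilon\to0$, and $\rho_r/\epsilon=(K^{1/r}/\kappa)^{\gamma-1}\to0$.

We start with (a). Let $\mathcal R$ be the set of $y\in\mathbb R^r$ such that $y_r\ge0$ and

$$|\hat M_j-y_j|\le(\rho_r\epsilon)^{1/2}(\rho_r+y_r^{1/r})^{j-1}\qquad(j=1,\ldots,r).\tag{A9}$$

By Lemma 2, $\mathcal R$ contains $(M_1,\ldots,M_r)$ with probability at least $1-C(\rho_r/\epsilon)^{1/2}$. Call $P(x)=\sum_{j=0}^rc_jx^j$ *feasible* if $P\le1$ and $c_0+\sum_{j\ge1}c_jy_j\ge1-\alpha$ for all $y\in\mathcal R$. The constant $1$ is feasible. Choose a feasible $\hat P$ for which $\int\hat P_+\,dx$ is within $\rho_r$ of the infimum. Draw a uniformly random permutation $\pi$ of $\{1,\ldots,K\}$, and set

$$I_k=\{a_k+x:\ \hat P(x)\ge\pi(k)/K\}.$$

The randomization is of the kind used by Ramdas & Manole (2023).

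Given the data, $I_k$ covers $\mu_k$ with probability at least $\hat P(\mu_k-a_k)-1/K$. When $\mathcal R$ contains the true moments, the average of these bounds is at least $1-\alpha-1/K$, so the sets are honest. Moreover,

$$\bar L=\frac1K\sum_{i\le K}|\{x:\hat P(x)\ge i/K\}|\le\int\hat P_+\,dx.$$

Suppose that the errors have limit law $\nu$. By Lemma 2, $\hat M_j/\epsilon^j\to\int x^j\,d\nu$ in probability. The case $j=r$ of (A9) shows that $\sup_{\mathcal R}y_r/\epsilon^r=O_p(1)$, and then (A9) gives $\sup_{\mathcal R}|y_j/\epsilon^j-\int x^j\,d\nu|=o_p(1)$ for every $j$.

Let $P$ be any polynomial allowed in the definition of $\ell_r(\nu)$ with $\int P_+\,dx<\infty$, and put $P_\delta=(1-\delta)P+\delta$ for $0<\delta<1$. Since $\int P_\delta\,d\nu>1-\alpha$, the polynomial $P_\delta(x/\epsilon)$ is feasible with probability tending to one. On that event $\bar L\le\epsilon\int(P_\delta)_+\,dx+\rho_r$. As $P(x)\to-\infty$ for $|x|\to\infty$, the integral tends to $\int P_+\,dx$ when $\delta\to0$. This proves (a).

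For (b) we use moment matching, as in Lepski et al. (1999), together with the duality of Isii (1962), for which we include the argument. Suppose that honest sets with the stated property exist for some $\ell$. We show that $\ell\ge\ell_r(\nu)$.

Let $\Lambda\to\infty$, and define $p$ and $t$ by $2p=(2t)^{-1/\gamma}$ and $tp=\Lambda\epsilon$. Then $np=C\Lambda^{1/(1-\gamma)}/\kappa$. We let $\Lambda$ grow so slowly that $\Lambda\epsilon\to0$ and $K(np)^{r+2}\to0$. For $|w|\le\Lambda$, let $F^w$ be the law of $1-\Lambda\epsilon+tZ$, where $Z$ is Bernoulli with success probability $p(1+w/\Lambda)$. It has mean $1+\epsilon w$, and it lies in $\mathcal F$ for large $n$. For a law $\lambda$ on $[-\Lambda,\Lambda]$, let $\mathbb P_\lambda$ be the law of $n$ draws from $F^w$ when $w\sim\lambda$.

The probability of any event determined by $n$ Bernoulli trials is a polynomial in the success probability, with $j$th derivative bounded by $(2n)^j$ on $[0,1]$. Expanding it to order $r+1$ at zero shows that, if $\lambda$ and $\lambda'$ share their first $r+1$ moments, then

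$$\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_{\mathrm{TV}}\le(4np)^{r+2}.\tag{A10}$$

Draw $w_1,w_2,\ldots$ independently from $\nu$, clip them to $[-\Lambda,\Lambda]$, and let $\nu_n$ be the law of a clipped value. Take $F_k=F^{w_k}$ at the clipped values, and $a_k=1$. By the strong law of large numbers, the errors almost surely have limit law $\nu$. Dominated convergence then gives $\mathbb P_{\nu_n}^K(\bar L\le\epsilon\ell)\to1$. Define

$$\varphi_n(w)=\frac1K\sum_k\mathbb P_{\nu_n}^K(1+\epsilon w\in I_k,\ \bar L\le\epsilon\ell).$$

Then $0\le\varphi_n\le1$, and $\int\varphi_n\,dw\le\ell$ by Fubini's theorem.

Let $\lambda$ be any law on $[-\Lambda,\Lambda]$ with the same first $r+1$ moments as $\nu_n$, and draw the $w_k$ from $\lambda$ instead. Whatever the value of $w_k$, sample $k$ contains a success with probability at most $2np$. Combining this with (A10) for the other samples, we see that the joint law of $w_k$ and the data is within $2np+K(4np)^{r+2}=o(1)$ of $\lambda\otimes\mathbb P_{\nu_n}^K$ in total variation. Honesty therefore implies

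$$\int\varphi_n\,d\lambda\ge1-\alpha-o(1),\qquad\text{uniformly over such }\lambda.\tag{A11}$$

For each vector $y$ of first $r+1$ moments of a law on $[-\Lambda,\Lambda]$, let $\Psi(y)$ be the infimum of $\int\varphi_n\,d\lambda$ over laws on $[-\Lambda,\Lambda]$ with those moments. This is a bounded convex function on a convex set. For large $n$, the moment vector of $\nu_n$ is an interior point of that set. Otherwise a nonzero polynomial would be nonnegative on $[-\Lambda,\Lambda]$ and have $\nu_n$-integral zero, which is impossible because $\nu$ has a density.

Hence $\Psi$ has an affine minorant that touches it at this point. Evaluating the minorant at $(w,\ldots,w^{r+1})$ gives a polynomial $P_n$ of degree at most $r+1$. By the definition of $\Psi$ and (A11),

$$P_n\le\varphi_n\le1\ \text{ on }[-\Lambda,\Lambda],\qquad\int P_n\,d\nu_n\ge1-\alpha-o(1).$$

Fix a bounded interval $B$ with $\nu(B)>0$. For large $n$,

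$$\int_B|1-P_n|\,d\nu\le\int(1-P_n)\,d\nu_n\le1.$$

The left-hand side is a norm of $1-P_n$ on a finite-dimensional space, so the coefficients of $P_n$ converge along a subsequence. The limit $P$ satisfies $P\le1$ on $\mathbb R$ and $\int P\,d\nu\ge1-\alpha$. A polynomial that is bounded above cannot have the odd degree $r+1$, so $P$ has degree at most $r$. By Fatou's lemma along the subsequence,

$$\ell_r(\nu)\le\int P_+\,dw\le\liminf\int\varphi_n\,dw\le\ell .\qquad∎$$
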